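# Reserve Prices for Truthful LLM Aggregation: Tight Revenue Bounds with Independent, Bounded Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

MOSAIC (Soumalias, Curry and Seuken, 2024) is a strategyproof auction in which advertisers pay to influence which of $M$ candidate replies an LLM returns. We ask how far its revenue can be improved. We assume a known prior under which rewards are independent across advertisers and have range at most 1, and each advertiser is interested in the query with probability at most $a<1$. With $n$ advertisers, MOSAIC can lose a factor $\Omega(\sqrt n)$ under every choice of its parameters. One reserve price per candidate removes the dependence on $n$. For fixed $a$, if the optimal Bayesian revenue is at least 1, MOSAIC with reserves earns a $(1-a-o(1))/\ln\ln M$ fraction of it. It does so with the same overall distribution of replies as the optimal mechanism. Conversely, we construct such markets in which no strategyproof mechanism that does not charge uninterested advertisers earns more than a $(1+o(1))/\ln\ln M$ fraction. The order is therefore tight, and the leading constant is sharp as $a\to0$. When the optimal revenue is large compared to $\ln M$, the guarantee improves to $(1-a)/2-o(1)$.

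## 1 Introduction

A platform that places advertising in LLM replies sells an unusual good. The user sees one reply, and every advertiser may care about its content. An advertiser who benefits from a reply cannot be excluded from that benefit when she declines to pay.

Soumalias et al. (2024) designed MOSAIC for this setting. It generates $M$ candidate replies, collects the advertisers' rewards for them, and draws one from a softmax with temperature $\tau$. They prove that it is strategyproof and converges to the KL-regularized welfare optimum. Their evidence on revenue is experimental, and they argue that competition with the reference LLM reduces the need for reserve prices. We study how much more revenue another mechanism could collect.

### 1.1 Problem setting

We assume the following:

- Advertisers draw their reward vectors independently from known distributions. One advertiser's rewards for different candidates may be arbitrarily correlated.
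- An advertiser's rewards for two candidates differ by at most 1.
- With probability at least $1-a$, an advertiser is uninterested and all her rewards are zero.

The benchmark $\mathrm{OPT}$ is the largest revenue of a Bayesian incentive compatible mechanism that does not charge uninterested advertisers.

**Example.** A user asks where to spend a weekend. One reply recommends Lisbon and the other does not. Each of $n$ Lisbon hotels benefits from the first reply if it happens to have vacancies. At low temperature, MOSAIC recommends Lisbon almost regardless of any single bid. At high temperature, it barely responds to any single bid. At every temperature its revenue is bounded by a constant. If the platform subtracts the expected total bid from the first reply's score, individual bids matter again and revenue is $\Omega(\sqrt n)$.

### 1.2 Overview of Contributions

First, we formalize this example. No temperature, generator or number of candidates repairs the loss (Proposition 3.1).

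Second, we show that MOSAIC with reserves competes with every Bayesian mechanism in our benchmark class (Theorem 4.1). If $\mathrm{OPT}\ge1$, it loses a factor of at most $(1+o(1))\ln\ln M/(1-a)$, for any number of advertisers. It has the same distribution of replies as its competitor and no greater expected divergence from the reference LLM. The proof uses the fact that MOSAIC's revenue is at least $\tau$ times the mutual information between bids and reply.

Third, we prove that every strategyproof mechanism that does not charge uninterested advertisers loses a factor $(1-o(1))\ln\ln M$ in some market with $\mathrm{OPT}\ge1$ (Corollary 5.2). This covers randomized mechanisms with unlimited computation. Thus, as $M$ grows, no such redesign improves our worst-case guarantee by more than a factor $1/(1-a)$.

Finally, when $\mathrm{OPT}/\ln M\to\infty$, reserves equal to the expected total bid earn a $(1-a)/2-o(1)$ fraction of $\mathrm{OPT}$ at a suitable temperature (Corollary 4.6). No choice of reserves guarantees more than $1/2+o(1)$ in this regime (Proposition 5.3).

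## 2 Related Work

Dütting et al. (2024) introduced auctions for aggregating LLMs, working token by token. Soumalias et al. (2024) moved to whole replies. On fixed candidates, their mechanism is a version of the truthful exponential mechanism of Huang and Kannan (2012). Han and Dai (2026) use reserves on scalar bids to protect reply quality, and Sheng and Guo (2026) study optimal LLM ad auctions with correlated values. In our problem, each advertiser has an arbitrary reward vector over a common outcome.

Xi and Xie (2021) is the closest precedent for our reserves. For public goods with scalar types, they analyze mechanisms that compare the total bid with its adjusted mean. They obtain revenue of order $\sqrt n$ and an asymptotic, distribution-dependent fraction of the optimal profit. Gopalan et al. (2015) express the optimal revenue of a binary public project with two-point values through a Khintchine constant. Our Lemma 4.2 is a multi-outcome bound in the same spirit. Our upper bound is non-asymptotic and allows $M$-dimensional types.

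Likhodedov and Sandholm (2005) obtain logarithmic revenue guarantees from modified VCG mechanisms in combinatorial auctions, and Balcan et al. (2008) obtain them from random posted prices. We borrow the idea of integrating revenue over a logarithmic range of prices, with the temperature acting as the price of information. Dughmi et al. (2014) show that small menus lose a factor $\Theta(\log H)$ for one buyer with values in $[1,H]$. These guarantees concern goods that the seller can withhold from an individual buyer.

Briest et al. (2010) and Hart and Nisan (2013) use nearly disjoint preferences to let lotteries discriminate among the levels of an equal-revenue distribution. Our lower bound starts from their idea and adds a device reminiscent of secret sharing (Shamir, 1979), which also defeats strategyproof lotteries. Yao (2015, 2017) showed that, for additive bidders with independent item values, Bayesian revenue can exceed dominant-strategy revenue, but only by a constant factor. We determine the order of this gap for a common outcome, as a function of the number of outcomes.

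Our proofs also use standard facts about entropy-regularized couplings (Csiszár, 1975). The resulting logit rules are familiar from rational inattention (Matějka and McKay, 2015).

## 3 Framing Reply Selection as a Revenue Maximization Problem

### 3.1 Formal Model

Fix the user's query and a set $Y$ of $M$ candidates, generated before any bids are seen. A **market** consists of independent, finitely supported reward vectors $r_1,\dots,r_n\in\mathbb R^Y$ satisfying

$$\max_y r_i(y)-\min_y r_i(y)\le1,\qquad \Pr[r_i=0]\ge1-a .$$

Here $a\in(0,1)$ is fixed in all asymptotic statements. Write $m_i=\mathbb E\,r_i$.

A mechanism maps a profile $r$ to a distribution $\pi_r$ on $Y$ and to payments $p_i(r)$. Advertiser $i$'s utility is $\langle r_i,\pi_r\rangle-p_i(r)$. The revenue is $\mathrm{Rev}=\mathbb E\sum_i p_i(r)$. A mechanism is:

- **strategyproof** if truthful reporting maximizes $i$'s utility for every $r_{-i}$;
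- **Bayesian incentive compatible (BIC)** if it does so in expectation over $r_{-i}$;
- **admissible** if $\mathbb E\,p_i(0,r_{-i})\le0$ for all $i$.

Admissibility follows from the "almost individual rationality" of Soumalias et al. We let $\mathrm{OPT}$ be the maximum revenue of an admissible BIC mechanism. Competing mechanisms need only handle reports in the support of the prior. A BIC mechanism extends to other reports by mapping each to its best supported report.

An allocation rule $\pi$ has a **reply distribution** $\mu=\mathbb E\,\pi_r$. Its **information** is the mutual information between the profile and the reply,

$$I(\pi)=\mathbb E\,D_{\mathrm{KL}}(\pi_r\|\mu)\le\ln M.$$

For every reference distribution $\pi_{\mathrm{ref}}$,

$$\mathbb E\,D_{\mathrm{KL}}(\pi_r\|\pi_{\mathrm{ref}})=I(\pi)+D_{\mathrm{KL}}(\mu\|\pi_{\mathrm{ref}}).$$

Preserving $\mu$ without increasing $I$ therefore does not increase the expected divergence from the reference LLM.

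**MOSAIC with reserves** has a temperature $\tau>0$ and reserves $\lambda:Y\to\mathbb R\cup\{+\infty\}$, not all infinite. Writing $\pi_{r_{-i}}$ for $\pi_{(0,r_{-i})}$, it uses

$$\pi_r(y)\propto\exp\Big(\frac{\sum_i r_i(y)-\lambda(y)}{\tau}\Big),\qquad p_i(r)=\tau D_{\mathrm{KL}}(\pi_r\|\pi_{r_{-i}}).\tag{1}$$

Let $Z=\sum_y\pi_{r_{-i}}(y)e^{r_i(y)/\tau}$. The payment equals $\langle r_i,\pi_r\rangle-\tau\ln Z$, which is the offset payment of Soumalias et al. (Lemma 5.2). Their original mechanism samples the candidates from a generator $\pi_{\mathrm{gen}}$ and corresponds to $\lambda=\tau\ln(\pi_{\mathrm{gen}}/\pi_{\mathrm{ref}})$.

Every mechanism of the form (1) is admissible and strategyproof on all of $\mathbb R^Y$. Indeed, a report that induces the distribution $\nu$ gives utility $\tau\ln Z-\tau D_{\mathrm{KL}}(\nu\|\pi_r)$. Comparing the truth with the zero report also gives

$$p_i(r)\le\langle r_i,\pi_r-\pi_{r_{-i}}\rangle.\tag{2}$$

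### 3.2 The shortcomings of MOSAIC without reserves

In the **two-reply market**, the possible replies are $0$ and $1$, the reference LLM is uniform, and $n$ is even. Everyone has reward zero for reply $0$. Advertiser $i$ has reward $v_i$ for reply $1$ with probability $a$, and zero otherwise. Half the advertisers have $v_i=1$ and half have $v_i=1/\sqrt2$. Put

$$s_n^2=a(1-a)\sum_i v_i^2,\qquad D_n=\frac{a\sum_i v_i^2}{s_n\sqrt{2\pi}}=\Theta(\sqrt n).$$

**Proposition 3.1.** *In the two-reply market, $\mathrm{OPT}\ge(1-o(1))D_n$. The original MOSAIC earns at most $7/2$, for every temperature, every number of sampled candidates and every generator with full support.*

The proof is in Appendix A.

## 4 MOSAIC with Reserves: The Revenue Guarantee

The proofs for this section are in Appendix B.

### 4.1 Competing with Bayesian Mechanisms

Define

$$h(t)=\begin{cases}2e^{1/t},&t\ge1,\\ 2e+1+\ln(1/t),&0<t<1.\end{cases}$$

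**Theorem 4.1.** *In any market, consider an admissible BIC mechanism with revenue $R>0$, reply distribution $\mu$ and information $I$. For every $t>0$, some MOSAIC with reserves has reply distribution $\mu$, information at most $I$, and*

$$\mathrm{Rev}\ \ge\ \frac{(1-a)R-tI}{h(t)}.$$

*In particular, with $\rho=I/((1-a)R)$, each of the following revenues can be guaranteed:*

1. $(1-a)R\,/\,(15+2\ln(1+\rho))$;
2. $(1-a)R\,(1/2-\sqrt\rho)$;
3. $(1-a-o(1))R/\ln\ln M$ *as $M\to\infty$, provided $R\ge1$. The $o(1)$ term depends only on $M$ and $a$.*

The condition $R\ge1$ says that total revenue is at least the bound on one advertiser's stake. Part 1 needs no such condition, and it gives a constant factor whenever $R\ge\ln M$.

### 4.2 Revenue, Responsiveness and Information

Define the **responsiveness** of an allocation rule by

$$V(\pi)=\sum_i\mathbb E\langle r_i-m_i,\pi_r\rangle .$$

This is the advertisers' gain over receiving a reply drawn from $\mu$ independently of their rewards. Any revenue requires responsiveness.

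**Lemma 4.2.** *Let an admissible BIC mechanism have allocation rule $\sigma$ and revenue $R$. There is a rule $\sigma^\circ$ with the same reply distribution such that $I(\sigma^\circ)\le I(\sigma)$ and $V(\sigma^\circ)\ge(1-a)R$. Each $\sigma^\circ_r$ is a mixture of distributions $\sigma_{r'}$.*

MOSAIC's payments satisfy two complementary bounds. The first is useful at high temperature and the second at low temperature.

**Lemma 4.3.** *Every MOSAIC with reserves satisfies $\mathrm{Rev}\ge V(\pi)/(2e^{1/\tau})$.*

**Lemma 4.4.** *Every MOSAIC with reserves satisfies $\mathrm{Rev}\ge\tau I(\pi)$.*

To combine them, we lower the temperature while adjusting the reserves to keep the reply distribution fixed. Lemma 4.3 accounts for the responsiveness reached at $\tau=1$. The remainder is controlled by the integral of the information over $\tau$, which Lemma 4.4 bounds.

**Lemma 4.5.** *Let $\sigma$ be any allocation rule, let $I>0$ satisfy $I\ge I(\sigma)$, and let $t>0$. Some MOSAIC with reserves has the reply distribution of $\sigma$, information at most $I$, and revenue at least $(V(\sigma)-tI)/h(t)$.*

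### 4.3 Practical Considerations

**Reserves from average bids.** The reserves in Theorem 4.1 depend on the full prior. In large markets, the mean total bid on each candidate suffices.

**Corollary 4.6.** *With $\lambda=\sum_i m_i$ and any $\tau>0$,*

$$\mathrm{Rev}\ge\tfrac12e^{-1/\tau}\big((1-a)\mathrm{OPT}-\tau\ln M\big).$$

Any temperature with $1\ll\tau\ll\mathrm{OPT}/\ln M$ thus earns a $(1-a)/2-o(1)$ fraction of $\mathrm{OPT}$. In the two-reply market, $\tau=1$ already earns $\Omega(\sqrt n)$ whenever both replies are among a constant number of candidates.

**Competing with fine-tuning.** The competitor need not be restricted to MOSAIC's candidates, provided that the generator covers its outputs.

**Corollary 4.7.** *Consider a market on the finite set of all possible replies. Let an admissible BIC mechanism earn $R$, with $\sigma_r(y)\le C\pi_{\mathrm{gen}}(y)$ for all $r,y$. Draw $M\ge2$ independent candidates from $\pi_{\mathrm{gen}}$. For every $t>0$, a temperature and reserves chosen from the candidates, before seeing the bids, give expected revenue at least*

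$$\frac{\kappa(1-a)R-t\ln M}{h(t)},\qquad \kappa=1-(1-1/C)^{M-1}.$$

For $R\ge1$ and large $C$, taking $M=\lceil C\rceil+1$ loses a factor $O(\ln\ln C)$.

**What reserves change.** Reserves alter the allocation, so the mechanism no longer targets the welfare optimum of Soumalias et al. The guarantee to the user in Theorem 4.1 is relative to the competing mechanism. That competitor may be chosen subject to any constraint on $\mu$ and any upper bound on expected divergence.

## 5 The Limits of Strategyproof Mechanisms

The proofs for this section are in Appendix C.

### 5.1 A Matching Lower Bound

Let $H_k=\sum_{s=1}^k1/s$.

**Theorem 5.1.** *Let $n\ge2$ and $k\ge1$, let $q>\max\{n,k\}$ be prime, and put $L=an/k$. There is a market with $n$ advertisers, $q^{2n}$ candidates and rewards in $[0,1]$ in which*

$$\mathrm{OPT}\ge(1-n/q)\,L\,H_k,$$

*while every admissible strategyproof mechanism earns at most $L+1$.*

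In this market, each advertiser wants the reply to satisfy a private polynomial equation, whose top coefficient determines her value. Understating her value forces her to submit the wrong polynomial. If she knows nothing about the other bids, the reply is then almost certainly useless to her.

If she knows the other bids, she can submit a wrong polynomial that agrees with the true one on every reply that satisfies any other advertiser. A strategyproof mechanism can therefore price discriminate only on replies that satisfy a single advertiser.

**Corollary 5.2.** *For every sufficiently large $M$, there is a market with $M$ candidates and $\mathrm{OPT}\ge1$ in which every admissible strategyproof mechanism earns at most $(1+o(1))\,\mathrm{OPT}/\ln\ln M$.*

### 5.2 The Factor of Two in Large Markets

The constant $1/2$ in Theorem 4.1 and Corollary 4.6 cannot be increased uniformly in $a$.

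**Proposition 5.3.** *In the two-reply market, every MOSAIC with reserves earns at most $(1/2+o(1))\,\mathrm{OPT}$ as $n\to\infty$, uniformly over $\tau$ and $\lambda$.*

## 6 Conclusion

Competition with the reference LLM does not replace reserve prices. With reserves, MOSAIC attains the best worst-case revenue ratio of any admissible strategyproof mechanism, up to a factor $(1+o(1))/(1-a)$. This holds for independent, bounded rewards and optimal revenue at least 1.

Two questions remain. One is whether the factor $1-a$ is needed in the leading term. The other is how efficiently the reserves of Theorem 4.1 can be learned from past bids.

## A Details from Section 3

Let $S$ be the total reward for reply $1$, and let $S_{-i}$ omit advertiser $i$. Let $\varphi$ be the standard normal density.

We use the following local limit theorem (Stone, 1965). Suppose $T_N$ is a sum of $N$ i.i.d. variables that have finite variance and are not supported on an arithmetic progression. Let $d_N$ be its standard deviation. For fixed $\ell>0$,

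$$d_N\Pr[z\le T_N<z+\ell]-\ell\,\varphi\big((z-\mathbb ET_N)/d_N\big)\to0\quad\text{uniformly in }z.$$

Pair each advertiser of value $1$ with one of value $1/\sqrt2$. The pair sums satisfy these assumptions. Each $S_{-i}$ is a sum of $n/2-1$ pair sums and one independent bounded variable. Hence, uniformly in $z$ and $i$,

$$s_n\Pr[z\le S_{-i}<z+\ell]=\ell\,\varphi\big((z-\mathbb ES)/s_n\big)+o(1).\tag{3}$$

**Proof of Proposition 3.1.** Return reply $1$ exactly when $S\ge\mathbb ES$. Charge an interested advertiser $v_i$ when $\mathbb ES-v_i\le S_{-i}<\mathbb ES$, and charge nothing otherwise. An interested advertiser is indifferent between her two reports, and an uninterested one cannot gain by lying. The mechanism is thus admissible and BIC. By (3), it earns

$$\sum_i av_i\,\frac{v_i\varphi(0)+o(1)}{s_n}=(1+o(1))D_n.$$

Now consider the original MOSAIC. Let $g_j=\pi_{\mathrm{gen}}(j)$, and let $N_j$ count the candidates equal to $j$. If either count is zero, all payments vanish. Otherwise reply $1$ has probability $F(S/\tau+b)$, where

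$$F(z)=\frac1{1+e^{-z}},\qquad b=\ln\frac{N_1}{Mg_1}-\ln\frac{N_0}{Mg_0}.$$

By (2), the total payment is at most $S\,[F(S/\tau+b)-F((S-1)/\tau+b)]$. If $S<2$, this is less than 2. If $S\ge2$, the mean value theorem bounds it by $2wF'(w+b)$ for some $w\ge S/(2\tau)$.

Write $b^-=\max\{-b,0\}$. Since $w\le(w+b)^++b^-$ and $F'(z)\le\min\{1/4,e^{-z}\}$, we have $wF'(w+b)\le1/e+b^-/4$. In both cases the total payment is at most $2+b^-/2$.

When both counts are positive,

$$b^-\le\frac{N_0}{Mg_0}+\frac{2Mg_1}{N_1+1}.$$

The right side has expectation at most 3, because $N_1$ is binomial and so $\mathbb E[1/(N_1+1)]\le1/((M+1)g_1)$. The revenue is at most $7/2$. ∎

## B Details from Section 4

### B.1 Revenue requires responsiveness

**Proof of Lemma 4.2.** Let $\mu=\mathbb E\,\sigma_r$ and $\mu_i=\mathbb E\,\sigma_{(0,r_{-i})}$. By admissibility, reporting zero gives type $r_i$ expected utility at least $\langle r_i,\mu_i\rangle$. BIC therefore implies

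$$R\le\sum_i\big(\mathbb E\langle r_i,\sigma_r\rangle-\langle m_i,\mu_i\rangle\big)=V(\sigma)+\sum_i\langle m_i,\mu-\mu_i\rangle.\tag{4}$$

Since $\Pr[r_i=0]\ge1-a$, we can write $r_i=\xi_i\tilde r_i$, with $\xi_i\sim\mathrm{Bernoulli}(a)$ and all these variables independent. Let $r_i'=\xi_i\tilde r_i'$, where $\tilde r_i'$ is an independent copy of $\tilde r_i$. Define $\sigma'_r=\mathbb E[\sigma_{r'}\mid r]$.

The profiles $r$ and $r'$ have the same law, so $\sigma'$ has reply distribution $\mu$. Data processing along $r\to r'\to y$ gives $I(\sigma')\le I(\sigma)$.

Given $\xi$, the two profiles are independent and $\mathbb E[r_i\mid\xi]=\xi_im_i/a$. Also, $\mathbb E[\xi_i\sigma_{r'}]=\mu-(1-a)\mu_i$. Consequently,

$$V(\sigma')=\sum_i\big\langle m_i,\mathbb E[(\xi_i/a-1)\sigma_{r'}]\big\rangle=\frac{1-a}{a}\sum_i\langle m_i,\mu-\mu_i\rangle.$$

Set $\sigma^\circ=(1-a)\sigma+a\sigma'$. By (4), $V(\sigma^\circ)\ge(1-a)R$. Convexity of KL divergence gives $I(\sigma^\circ)\le I(\sigma)$. ∎

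### B.2 Two bounds on MOSAIC's payments

**Proof of Lemma 4.3.** Fix $i$ and $r_{-i}$, and let $\mathbb E$ denote expectation over $r_i$. Put $\nu=\pi_{r_{-i}}$ and $c=2e^{1/\tau}$. On the support of $\nu$, let $w=\pi_r/\nu$.

The function $\ln w$ equals $r_i/\tau$ minus a constant, and $\mathbb E_\nu w=1$. Hence $|\ln w|\le1/\tau$. With $\psi(w)=w\ln w-w+1$, we have $D_{\mathrm{KL}}(\pi_r\|\nu)=\mathbb E_\nu\psi(w)$. On this range of $w$,

$$\psi(w)=\int_0^{\ln w}ze^z\,dz\ge\frac{(\ln w)^2}{c},\qquad \psi(w)\ge\frac{(w-1)^2}{c}.$$

The second inequality follows from $\psi(1)=\psi'(1)=0$ and $\psi''(w)=1/w$.

Let $K=\mathbb E\,D_{\mathrm{KL}}(\pi_r\|\nu)$. Then $\mathbb E\,\mathrm{Var}_\nu(w)\le cK$, and

$$\mathbb E\,\mathrm{Var}_\nu(r_i-m_i)=\mathbb E\,\mathrm{Var}_\nu(r_i)-\mathrm{Var}_\nu(m_i)\le\tau^2\,\mathbb E\,\mathbb E_\nu(\ln w)^2\le\tau^2cK.$$

Since $\nu$ does not depend on $r_i$, we have $\mathbb E\langle r_i-m_i,\nu\rangle=0$. By Cauchy–Schwarz,

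$$\mathbb E\langle r_i-m_i,\pi_r\rangle=\mathbb E\,\mathrm{Cov}_\nu(r_i-m_i,w)\le c\tau K=c\,\mathbb E\,p_i.$$

Average over $r_{-i}$ and sum over $i$. ∎

**Proof of Lemma 4.4.** For fixed $r_{-i}$, the distribution $\nu$ minimizing $\mathbb E_{r_i}D_{\mathrm{KL}}(\pi_r\|\nu)$ is $\mathbb E_{r_i}\pi_r$. Thus (1) gives $\mathbb E\,p_i\ge\tau I(r_i;y\mid r_{-i})$. The rewards are independent, and conditioning reduces entropy, so

$$I(r_i;y\mid r_{-i})=H(r_i)-H(r_i\mid y,r_{-i})\ge H(r_i)-H(r_i\mid y,r_{<i})=I(r_i;y\mid r_{<i}).$$

By the chain rule, the last terms sum to $I(r;y)=I(\pi)$. ∎

### B.3 Varying the temperature at a fixed reply distribution

**Proof of Lemma 4.5.** Let $\mu$ be the reply distribution of $\sigma$. Give infinite reserves to candidates outside its support, and discard them. Define

$$G(\tau)=\max\{V(\pi)-\tau I(\pi):\ \mathbb E\,\pi_r=\mu\}.$$

The feasible set is compact and convex. The objective is continuous and strictly concave on it. The maximizer $\pi^\tau$ is therefore unique and continuous in $\tau$.

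*The maximizer has the form (1).* Suppose some entry of $\pi^\tau$ were zero. Mixing with weight $\varepsilon$ toward the constant rule $\mu$ would change the objective by $c'\varepsilon\ln(1/\varepsilon)+O(\varepsilon)$ for some $c'>0$. This contradicts optimality, so all entries are positive.

Introduce Lagrange multipliers for the linear constraints $\sum_y\pi_r(y)=1$ and $\mathbb E\,\pi_r(y)=\mu(y)$. After dividing by the probability of $r$, the first-order conditions read

$$\sum_i\big(r_i(y)-m_i(y)\big)-\tau\ln\frac{\pi^\tau_r(y)}{\mu(y)}=A(r)+B(y).$$

This is (1) with $\lambda=\sum_i m_i+B-\tau\ln\mu$. Write $V_\tau$, $I_\tau$ and $\mathrm{Rev}_\tau$ for its responsiveness, information and revenue. All three are continuous in $\tau$. For the revenue, this uses positivity of the entries and the fact that every $(0,r_{-i})$ is a supported profile.

*Properties of $G$.* Evaluating the objective at $\pi^\tau$ gives $G(\tau')\ge G(\tau)-(\tau'-\tau)I_\tau$. So $G$ is convex with the continuous subgradient $-I_\tau$. It follows that $I_\tau$ is nonincreasing and $G'(\tau)=-I_\tau$. The constant rule shows that $G\ge0$. Hence $V_\tau\ge0$ and $I_\tau\le V_\tau/\tau\to0$ as $\tau\to\infty$.

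*Choosing the temperature.* Let $\tau_0=\min\{\tau\ge t:I_\tau\le I\}$. Every $\tau\ge\tau_0$ meets the information constraint. Optimality gives

$$V_{\tau_0}-\tau_0I_{\tau_0}\ge V(\sigma)-\tau_0I.$$

Either $\tau_0=t$ or $I_{\tau_0}=I$. In both cases $V_{\tau_0}\ge V(\sigma)-tI$.

If $\tau_0\ge1$, Lemma 4.3 gives $V_{\tau_0}\le2e^{1/\tau_0}\mathrm{Rev}_{\tau_0}\le h(t)\mathrm{Rev}_{\tau_0}$, as required.

If $\tau_0<1$, let $P=\max_{\tau\in[\tau_0,1]}\mathrm{Rev}_\tau$. Lemma 4.4 gives $I_\tau\le P/\tau$ on this interval, and Lemma 4.3 gives $G(1)\le V_1\le2eP$. Therefore

$$V_{\tau_0}=\tau_0I_{\tau_0}+\int_{\tau_0}^1I_\tau\,d\tau+G(1)\le\big(1+\ln(1/\tau_0)+2e\big)P\le h(t)P.$$

A temperature attaining $P$ has the required properties. ∎

### B.4 The theorem and its corollaries

**Proof of Theorem 4.1.** Lemma 4.2 gives a rule with positive responsiveness and information at most $I$. A rule with zero information has zero responsiveness, so $I>0$. Applying Lemma 4.5 to this rule proves the main inequality.

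For part 1, take $t=1/(2\rho)$ and use $h(t)\le2e+1+\ln2+\ln(1+\rho)$.

Part 2 is trivial for $\rho>1/4$. Otherwise take $t=1/\sqrt\rho$ and use $(1-\sqrt\rho)e^{-\sqrt\rho}\ge1-2\sqrt\rho$.

For part 3, $R\ge1$ implies $\rho\le\bar\rho:=\ln M/(1-a)$. For large $M$, taking $t=1/(\bar\rho\ln\bar\rho)$ gives

$$\mathrm{Rev}\ge(1-a)R\,\frac{1-1/\ln\bar\rho}{2e+1+\ln\bar\rho+\ln\ln\bar\rho}=\frac{(1-a-o(1))R}{\ln\ln M}.\qquad∎$$

**Proof of Corollary 4.6.** Let $X=\sum_i(r_i-m_i)$. The distribution $\pi_r$ maximizes $\langle X,\nu\rangle+\tau H(\nu)$ over $\nu$, so $\langle X,\pi_r\rangle\ge\max_yX(y)-\tau\ln M$. Lemma 4.2 implies $\mathbb E\max_yX(y)\ge(1-a)\mathrm{OPT}$. Now apply Lemma 4.3. ∎

**Proof of Corollary 4.7.** The rule $\sigma^\circ$ of Lemma 4.2 also satisfies $\sigma^\circ_r\le C\pi_{\mathrm{gen}}$. Given candidates $y_1,\dots,y_M$, accept each $j<M$ independently with probability $\sigma^\circ_r(y_j)/(C\pi_{\mathrm{gen}}(y_j))$. Return the first accepted candidate, or $y_M$ if none is accepted.

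Averaged over candidate lists, the output has law $\kappa\sigma^\circ_r+(1-\kappa)\pi_{\mathrm{gen}}$. The average responsiveness is therefore $\kappa V(\sigma^\circ)\ge\kappa(1-a)R$. For each fixed list, this procedure is an allocation rule on $M$ indices. Apply Lemma 4.5 to it with $I=\ln M$, and average over lists. ∎

## C Details from Section 5

### C.1 Proof of Theorem 5.1

**The market.** The candidates are the pairs $(u,z)\in\mathbb F_q^n\times\mathbb F_q^n$. For a multilinear polynomial in the variables $u_{-i}$, call the coefficient of $\prod_{j\ne i}u_j$ its *top coefficient*.

Advertiser $i$ is uninterested with probability $1-a$. Otherwise she draws:

- a uniform level $s\in\{1,\dots,k\}$;
- an independent uniform target $t_i\in\mathbb F_q$;
- a uniform multilinear polynomial $f_i(u_{-i})$ with top coefficient $s$, independently of the target.

A reply *satisfies* her if $u_i=t_i$ and $z_i=f_i(u_{-i})$. Her reward is $1/s$ for such replies and zero for all others. An uninterested advertiser is never satisfied. The reward vector determines $(s,t_i,f_i)$, so we identify types with these triples.

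**A Bayesian mechanism.** Set $u_i=t_i$ for each interested advertiser, and draw the other $u_i$ uniformly. Then set $z_i=f_i(u_{-i})$ for each interested advertiser, and draw the other $z_i$ uniformly. Charge $(1-n/q)/s$ for a report of level $s$, and nothing for the zero report.

A truthful advertiser of level $s$ is always satisfied and has utility $n/(qs)$. From her perspective, $u_{-i}$ is uniform whatever she reports. She has three kinds of deviation:

- Another report of level $s$ has the same price and cannot raise her reward.
- A report of a different level uses a polynomial $f'\ne f_i$, since $q>k$. By the Schwartz–Zippel lemma, $f'$ and $f_i$ agree at $u_{-i}$ with probability at most $(n-1)/q$. Her expected reward is below $n/(qs)$, and her payment is nonnegative.
- The zero report satisfies her with probability at most $1/q$.

An uninterested advertiser cannot gain by lying. The mechanism is therefore admissible and BIC. Its revenue is $(1-n/q)\,anH_k/k$, as claimed.

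**Strategyproof mechanisms.** Fix an admissible strategyproof mechanism, an advertiser $i$, and a profile $r_{-i}$. Put $t_j=0$ for each uninterested $j\ne i$, and define

$$Q(u_{-i})=\prod_{j\ne i}(u_j-t_j).$$

This polynomial is multilinear with top coefficient 1. It vanishes on every reply that satisfies some advertiser other than $i$.

Draw a uniform target $t$ and an independent uniform multilinear polynomial $f$ with top coefficient zero. Define the types

$$\theta_s=(s,\ t,\ f+sQ),\qquad s=1,\dots,k.$$

Each $\theta_s$ has exactly the prior distribution of $i$'s type conditional on level $s$. Moreover, a reply that satisfies another advertiser satisfies either all of $\theta_1,\dots,\theta_k$ or none of them.

Fix $t$ and $f$. When $i$ reports $\theta_s$, let:

- $p^{(s)}$ be her payment;
- $\alpha_s$ be the probability that the reply satisfies $\theta_s$ and at least one other advertiser;
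- $\beta_s$ be the probability that it satisfies $\theta_s$ and no other advertiser.

Let $\theta_{k+1}$ be the zero report, with payment $p^{(k+1)}=p_i(0,r_{-i})$, and put $\alpha_{k+1}=0$.

If type $\theta_s$ reports $\theta_{s+1}$, she is satisfied with probability at least $\alpha_{s+1}$. Strategyproofness gives

$$\frac{\alpha_s+\beta_s}{s}-p^{(s)}\ge\frac{\alpha_{s+1}}{s}-p^{(s+1)}.$$

Multiply by $s$ and sum over $s=1,\dots,k$. The sums telescope to

$$\sum_{s=1}^kp^{(s)}-k\,p_i(0,r_{-i})\le\alpha_1+\sum_{s=1}^k\beta_s\le1+\sum_{s=1}^k\beta_s .$$

Now multiply by $a/k$ and average over $t$, $f$ and $r_{-i}$. Each level has probability $a/k$, and the zero type has probability $1-a$. We obtain

$$\mathbb E\,p_i(r)-\mathbb E\,p_i(0,r_{-i})\le\frac ak+\Pr[\,i\text{ is the only satisfied advertiser}\,],$$

where the probability is taken under truthful reporting.

By admissibility, $\mathbb E\,p_i(0,r_{-i})\le0$. The events on the right are disjoint for different $i$. Summing over $i$ gives $\mathrm{Rev}\le an/k+1$. ∎

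### C.2 Proof of Corollary 5.2

Let $n$ be the largest integer with $(2n^2)^{2n}\le M$. Then $\ln\ln M=(1+o(1))\ln n$. By Bertrand's postulate, choose a prime $q\in[n^2,2n^2]$, and let $k=\lfloor an/\ln n\rfloor$.

Take the market of Theorem 5.1 and add candidates that satisfy nobody until there are $M$. This affects neither part of its proof. We have $L\ge\ln n$ and $H_k=(1-o(1))\ln n$. Hence $\mathrm{OPT}\ge1$ for large $M$, and every admissible strategyproof mechanism satisfies

$$\frac{\mathrm{Rev}}{\mathrm{OPT}}\le\frac{L+1}{(1-1/n)LH_k}=\frac{1+o(1)}{\ln\ln M}.\qquad∎$$

### C.3 Proof of Proposition 5.3

If either reserve is infinite, the revenue is zero. Otherwise reply $1$ has probability $\Phi(S)=\Pr[\Theta\le S]$, where $\Theta$ is an independent logistic variable determined by $\tau$ and $\lambda$.

The derivative of $\tau\ln Z$ with respect to $i$'s reward for reply $1$ is the probability of that reply. An interested advertiser therefore pays

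$$v_i\Phi(S_{-i}+v_i)-\int_0^{v_i}\Phi(S_{-i}+w)\,dw=\int_0^{v_i}\Pr_\Theta[\,w<\Theta-S_{-i}\le v_i\,]\,dw.$$

Condition on $\Theta$ and average over $S_{-i}$. For each fixed $w<v_i$, equation (3) gives

$$\limsup_{n\to\infty}\ \sup_\theta\ s_n\Pr[\theta-v_i\le S_{-i}<\theta-w]\le(v_i-w)\varphi(0).$$

These suprema are dominated by the one for $w=0$, which is bounded. By the reverse Fatou lemma, her expected payment when interested is at most $(v_i^2\varphi(0)/2+o(1))/s_n$, uniformly over the law of $\Theta$.

Multiplying by $a$ and summing over $i$ bounds the revenue by $(1/2+o(1))D_n$. Proposition 3.1 gives $\mathrm{OPT}\ge(1-o(1))D_n$, which completes the proof. ∎
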